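\documentclass{article}
\usepackage{times}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Voting Weights and the Approximability of\\ Adversarial Task Assignment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In adversarial task assignment, a defender gives tasks to workers and an attacker then disables some of the workers. Hajaj and Vorobeychik proposed a heuristic for the case where several workers may share a task and their labels are combined by weighted majority. They evaluated it with each worker's weight equal to its proficiency $p$. We show that, with these weights, it is NP-hard to guarantee any fixed fraction of the optimum above $53/54$.

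We then show how hardness depends on the weights. Fix a closed interval of proficiencies inside $(1/2,1)$, and any positive, strictly increasing, Lipschitz and efficiently computable rule for turning proficiencies into weights. Unless the rule is a multiple of the log-odds $\ln\frac{p}{1-p}$, the problem is NP-hard to approximate within some constant factor. Both lower bounds hold with or without worker capacities, and both use an attacker who disables all but a constant number of workers. For log-odds weights and unit capacities, we give a polynomial-time approximation scheme against any number of attacks. Thus, for unit capacities and unless $\mathrm P=\mathrm{NP}$, the statistically optimal rule is the only rule in this class that admits such a scheme.
\end{abstract}

\section{Introduction}
A requester who cannot rely on any one worker can give the same task to several workers and take a vote. This protects against honest mistakes, and also against an attacker who disables workers once the assignment is known. With a limited budget, the requester must decide which tasks to protect and which workers should vote together.

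Hajaj and Vorobeychik~\cite{HV18} model this decision as a Stackelberg game. For tasks of unequal utility, they prove that exact optimization is strongly NP-hard when each task has one worker. For the general problem they propose a greedy method, intended to be approximately optimal, that combines labels by weighted majority. Their experiments set each weight equal to the worker's proficiency. They prove no approximation guarantee, and their hardness result leaves room for a polynomial-time approximation scheme (PTAS). We ask whether their method can be improved that far.

We begin with the weights used in their experiments, for which the answer is negative: no polynomial-time algorithm guarantees a fixed fraction of the optimum above $53/54$ unless $\mathrm P=\mathrm{NP}$ (Theorem~\ref{th:prof}). In the hard instances, all utilities are $0$ or $1$ and only ten workers survive the attack. The attacker's best response and the defender's utility are therefore easy to compute, and all of the difficulty lies in forming the teams.

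Next, we ask whether other weights would help. We fix an interval of proficiencies inside $(1/2,1)$ and consider all strictly increasing weight rules that satisfy mild regularity conditions. Every such rule leads to hardness of approximation unless it is a multiple of the log-odds (Theorem~\ref{th:general}). The reason is that any other rule has tied votes in which one label is strictly more likely than the other. A tiny change in the weights then changes a team's accuracy by a constant, and an attacker who leaves few survivors can make the outcome depend on the worst team.

Finally, we show that the exception is real. With log-odds weights on such an interval and one task per worker, there is a PTAS for arbitrary utilities, budgets and numbers of attacks (Theorem~\ref{th:ptas}). Together, these results give a dichotomy (Theorem~\ref{th:dich}).

\paragraph{Related Work}
The closest work is~\cite{HV18} and its predecessor~\cite{HV17}, which considers one attacked worker and also allows randomized assignments. Their reductions from bin packing concern exact optimization and give no constant gap. Indeed, with one worker per task, no capacities and one survivor, the problem is machine covering on related machines, which has a PTAS~\cite{AE98}. Schwartz and Tokekar~\cite{ST20} study the redundant assignment of interchangeable agents to tasks under attack, without voting.

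A second line of work concerns the aggregation of labels. Log-odds weights are known to maximize the accuracy of a given team~\cite{NP82,SG84}, although weights linear in the proficiency are also used in crowdsourcing~\cite{LY14}. Selecting a single jury under a budget is NP-hard~\cite{CSTC12,ZCMM15}. We are not aware of an earlier result in which the choice of weights determines whether team formation has an approximation scheme.

Our algorithm draws on the knapsack literature. It uses the greedy solution of the multiple-choice knapsack relaxation~\cite{SZ79}. The idea of treating large items explicitly and guessing critical ratios for the small ones appears in the PTAS for knapsack interdiction of Chen, Wu and Zhang~\cite{CWZ22}.

\section{Model}
We use the model of~\cite{HV18} with binary labels. There is a set $W$ of $n$ workers and a set $T$ of $m$ tasks. Worker $w$ has a proficiency $p_w\in[1/2,1]$, a weight $\theta_w>0$ and a capacity $c_w\ge1$. Task $t$ has a utility $u_t\ge0$. An \emph{assignment} $s$ gives each task a team $W_t\subseteq W$. Each worker $w$ belongs to at most $c_w$ teams, and $\sum_t|W_t|\le B$ for a budget $B\le m$.

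On each of its tasks, worker $w$ is correct with probability $p_w$, independently of the others. We write $\sigma_w=1$ for a correct vote and $\sigma_w=-1$ for an incorrect one. The \emph{accuracy} of a nonempty set $S$ of workers is
\[
A(S)=\Pr\Big\{\sum_{w\in S}\theta_w\sigma_w>0\Big\}+\frac12\Pr\Big\{\sum_{w\in S}\theta_w\sigma_w=0\Big\},
\]
and $A(\emptyset)=0$. Thus we settle ties, which~\cite{HV18} leaves unspecified, by a fair coin. The attacker sees $s$ and disables $\tau$ workers, who cast no votes. The defender's utility is
\[
u_{def}(s)=\min_{R\subseteq W,\ |R|=n-\tau}\ \sum_{t\in T}u_tA(W_t\cap R).
\]
We call the members of $R$ \emph{survivors}, and write $\OPT=\max_s u_{def}(s)$.

For $c<1$, the \emph{$c$-gap problem} asks, given an instance and a number $V$, to distinguish $\OPT\ge V$ from $\OPT<cV$. Our lower bounds are many-one reductions to this problem from \textsc{3-Partition}, which is strongly NP-complete~\cite{GJ79}. Its input consists of integers $X$ and $x_1,\dots,x_{3M}\in(X/4,X/2)$, written in unary, with $\sum_i x_i=MX$. A solution is a partition of the $x_i$ into triples of sum $X$. We may assume that $M\ge80$. In both reductions, a solution can be read off any assignment of utility at least $cV$, so finding a $c$-approximate assignment is NP-hard as well.

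We first collect some standard facts about voting. A \emph{decision function} on $S$ is a map $f:\{\pm1\}^S\to[0,1]$ with $f(\sigma)+f(-\sigma)=1$, and its accuracy is $\mathbb E f(\sigma)$. Weighted majority is the decision function that equals $1$, $1/2$ or $0$ according to the sign of $\sum_w\theta_w\sigma_w$.

\begin{prop}\label{prop:basic}
Let $S$ be a nonempty set of workers.
\begin{enumerate}
\item[(a)] With the weights fixed, $A(S)$ is nondecreasing in each $p_w$, and $A(S)\ge\min_{w\in S}p_w$.
\item[(b)] Changing each proficiency by at most $\delta$ changes the accuracy of a fixed decision function by at most $\delta|S|$.
\item[(c)] If $p_w\ge\alpha>1/2$ and $\theta_w\in[\theta_{\min},\theta_{\max}]$ for all $w\in S$, then
\[
A(S)\ge1-\frac{\theta_{\max}^2}{\theta_{\min}^2(2\alpha-1)^2|S|}.
\]
\end{enumerate}
\end{prop}
\begin{proof}
Part (b) and the monotonicity in (a) follow by coupling the votes. Part (c) is Chebyshev's inequality.

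For the bound in (a), which goes back to Moore and Shannon~\cite{MS56}, we may assume that all proficiencies equal some $p<1$. Slightly raising and slightly lowering one weight gives two rules without ties whose accuracies average to $A(S)$. So we may also assume that there are no ties. Let $F(p)$ be the accuracy. The Efron--Stein inequality gives
\[
F(p)(1-F(p))\le p(1-p)\sum_{w\in S}\Pr\{w\text{ is pivotal}\}=p(1-p)F'(p).
\]
Hence $\ln\frac{F(p)}{1-F(p)}-\ln\frac p{1-p}$ is nondecreasing. It vanishes at $p=1/2$, so $F(p)\ge p$.
\end{proof}

Both reductions use the attacker to control the sizes of the teams. Call an instance \emph{$k$-tight} if it has $K\ge3$ \emph{valuable} tasks of utility $1$, all other tasks have utility $0$, and $n=m=B=kK$. The capacities are arbitrary. Given an assignment, a worker is \emph{idle} if it serves no valuable task, and \emph{shared} if it serves at least two. For a valuable task $t$, let $E_t$ be the set of workers whose only valuable task is $t$. The \emph{block} of $t$ consists of $E_t$ and all idle workers. Survivors from a single block give the defender a utility of at most $1$.

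\begin{prop}\label{prop:block}
In a $k$-tight instance, no assignment has more shared workers than idle workers. If every block has at most $k$ workers, then the teams of the valuable tasks partition $W$ into sets of size $k$.
\end{prop}
\begin{proof}
Suppose that $z$ workers are idle and $y$ are shared. The budget gives $(n-z-y)+2y\le n$, so $y\le z$. If every block has at most $k$ workers, then
\[
kK-2z\le\sum_t|E_t|\le K(k-z).
\]
Since $K\ge3$, this forces $z=0$. Hence $y=0$, and $|E_t|=k$ for every valuable $t$.
\end{proof}

\section{Proficiency weights}
We start with $\theta_w=p_w$. Consider a team with two workers of proficiency $1$ and three of proficiency close to $2/3$. If the three weigh slightly less than $2$ in total, the team is always correct. If they weigh slightly more, it fails with probability about $1/27$.

\begin{theorem}\label{th:prof}
Suppose that $\theta_w=p_w$ for all workers. For every $c\in(53/54,1)$, the $c$-gap problem is NP-hard. This holds for $5$-tight instances with $\tau=n-10$, under any choice of capacities.
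\end{theorem}
\begin{proof}
Fix a rational $\eta\in(0,1/12)$ and let $\Delta=(1/3-\eta)^3$. Given an instance of \textsc{3-Partition}, create a $5$-tight instance with $M$ valuable tasks. There are $2M$ \emph{experts} of proficiency $1$ and $3M$ \emph{ordinary} workers of proficiencies
\[
p_i=\frac23+\frac\eta X\Big(x_i-\frac X3-\frac16\Big)\in\Big[\frac23-\eta,\frac23+\eta\Big].
\]
Three ordinary workers weigh less than $2$ in total if their numbers sum to at most $X$, and more than $2$ otherwise. They all err with probability at least $\Delta$.

Suppose that a solution exists. Give each valuable task two experts and the workers of one triple. Each of these teams has accuracy $1$. The ten survivors either form two complete teams or meet at least three teams. By Proposition~\ref{prop:basic}(a), the defender obtains at least $\min\{2,\,3(2/3-\eta)\}=2-3\eta$.

Conversely, suppose that $u_{def}(s)>2-\Delta$. No block has ten or more workers, since the attacker could then hold the utility to $1$. By Proposition~\ref{prop:block}, there are at most nine shared workers.

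We claim that every block has at most five workers. Suppose that the block of $t_0$ has at least six. The other $M-1$ sets $E_t$ together contain all but at most $18$ workers. If one of them had at least four members, at least three of them ordinary, the attacker could leave four such members and six workers from the block of $t_0$. The three ordinary workers outweigh the fourth, so the utility would be at most $2-\Delta$. Thus each of these $M-1$ sets either consists of exactly three ordinary workers or contains at most two ordinary workers. Let $e$ be the number of sets of the second kind. Counting ordinary workers gives $3(M-1)-e\ge3M-18$, so $e\le15$. These $e$ sets hold at most $135$ experts. But they must hold at least $2M-18\ge142$, which proves the claim.

By Proposition~\ref{prop:block}, the valuable teams partition $W$ into sets of five. The attacker may leave any two of these teams, so each has accuracy above $1-\Delta$. In particular, no team contains three ordinary workers who outweigh its other two members. Since $2-3\eta>5/3+\eta$, no team has four or more ordinary workers. Every team therefore has two experts and three ordinary workers, whose numbers sum to at most $X$. The total is $MX$, so these triples form a solution.

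Finally, $(2-\Delta)/(2-3\eta)$ tends to $53/54$ as $\eta\to0$.
\end{proof}

\section{General weights}
From now on, proficiencies lie in a fixed interval $I=[\alpha,\beta]$ with rational endpoints $1/2<\alpha<\beta<1$, and $\theta_w=g(p_w)$ for a fixed rule $g:I\to(0,\infty)$. We call $g$ \emph{admissible} if it is strictly increasing and Lipschitz, and if $g(p)$ can be computed to $d$ bits in time polynomial in $d$ and the length of the rational $p$. Examples are $p$, $2p-1$, $p/(1-p)$ and the log-odds
\[
\ell(p)=\ln\frac p{1-p}.
\]
Throughout this section, $g$ is admissible and is not a constant multiple of $\ell$.

We can no longer use infallible workers, and replacing a worker by a better one need not improve a team. We therefore need three preparatory results. The first provides two types of workers whose votes can cancel in weight without canceling as evidence.

\begin{prop}\label{prop:types}
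There are $p_L<p_H$ in $(\alpha,\beta)$, with $p_L$ rational, such that $g(p_L)/\ell(p_L)\ne g(p_H)/\ell(p_H)$ and $g(p_H)/g(p_L)$ is a ratio of coprime odd integers, both at least $5$.
\end{prop}
\begin{proof}
The function $g/\ell$ is continuous and not constant. Hence the pairs $p_L<p_H$ in $(\alpha,\beta)$ at which its values differ form a nonempty open set. Fix a rational $p_L$ and vary $p_H$ within this set. The ratio $g(p_H)/g(p_L)$ covers a nondegenerate compact interval of positive numbers. Ratios of odd integers are dense in this interval, and only finitely many of them have a reduced numerator or denominator below $5$.
\end{proof}

Call these types \emph{low} and \emph{high}. The one with the larger value of $g/\ell$ is also called \emph{overweighted}, and the other \emph{underweighted}. Denote their proficiencies by $p_O$ and $p_U$, so that $\{p_O,p_U\}=\{p_L,p_H\}$. Rescale $g$ so that $g(p_O)=a$ and $g(p_U)=b$, where $a,b\ge5$ are coprime and odd. This affects neither the votes nor admissibility.

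A \emph{nominal team} has an even number $k$ of workers, of whom $j$ have proficiency $p_H$ and the rest $p_L$. For a vote vector $\sigma$, let $P(\sigma)$ be its probability. Let $Y$ and $Z$ be the sums of the underweighted and the overweighted votes. We call $\sigma$ a \emph{tie} if $bY+aZ=0$. In that case $(Y,Z)=(ar,-br)$ for an integer $r$, the \emph{order} of the tie, and
\begin{equation}\label{eq:lr}
\ln\frac{P(\sigma)}{P(-\sigma)}=r\big(a\,\ell(p_U)-b\,\ell(p_O)\big).
\end{equation}
The factor multiplying $r$ is positive, since $a/\ell(p_O)>b/\ell(p_U)$.

Let $\Phi_k(j)$ be the largest accuracy of a decision function that follows the sign of $bY+aZ$ whenever this is nonzero. By~\eqref{eq:lr}, such a function attains $\Phi_k(j)$ if it equals $1$ on every tie of positive order. If it equals $0$ on some tie $\sigma$ of positive order, it falls short by at least $P(\sigma)-P(-\sigma)>0$.

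Next, we find a mixed team that is strictly better than every team with fewer high workers. Let $C=2\max\{a,b\}$.

\begin{prop}\label{prop:shape}
For every sufficiently large even $k$, there is a $j$ with $C\le j\le k-C$ such that $\Phi_k(j)>\Phi_k(j')$ for all $j'<j$.
\end{prop}
\begin{proof}
Let $Q=C\max\{a,b\}$ and $\rho(p)=2\sqrt{p(1-p)}$, and note that $\rho(p_H)<\rho(p_L)$.

With $j'<C$ high workers, the team is wrong whenever the low votes sum to $-Q-1$ or $-Q-2$. One of these values has the right parity, so Stirling's formula gives $1-\Phi_k(j')=\Omega(\rho(p_L)^k/\sqrt k)$.

With $k-C$ high workers, the team can be wrong or tied only if the high votes sum to at most $Q$. A high worker $w$ has $\mathbb E\,e^{-\ell(p_H)\sigma_w/2}=\rho(p_H)$. By Markov's inequality,
\[
1-\Phi_k(k-C)\le e^{Q\ell(p_H)/2}\rho(p_H)^{k-C}.
\]
Thus, for large $k$, we have $\Phi_k(k-C)>\Phi_k(j')$ for all $j'<C$. The smallest maximizer of $\Phi_k$ on $\{0,\dots,k-C\}$ is the required $j$.
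\end{proof}

The construction will contain one worker of proficiency $\alpha$. The following bound, which does not depend on $k$, ensures that the attacker prefers to leave this worker alone in its team. Let $\alpha'=(\alpha+p_L)/2$.

\begin{prop}\label{prop:gamma}
There is a $\gamma\in(0,1/4]$ such that $A(S)\ge\alpha+\gamma$ for every set $S$ that contains a worker of proficiency at least $\alpha'$.
\end{prop}
\begin{proof}
By Proposition~\ref{prop:basic}(c), there is a $k_1$ such that $A(S)\ge\beta$ whenever $|S|>k_1$. Let $\gamma=(\alpha'-\alpha)(1-\alpha)^{k_1}/2$, and note that $\alpha+\gamma\le\beta$.

Suppose that $|S|\le k_1$. Let $w$ be the most proficient member, which is also the heaviest. Keep the weights fixed and lower all proficiencies to $\alpha$. By Proposition~\ref{prop:basic}(a), the accuracy is still at least $\alpha$. Choosing signs greedily gives votes for the other members whose weighted sum lies in $[-\theta_w,\theta_w]$. These votes have probability at least $(1-\alpha)^{k_1}$, and given them, the vote of $w$ changes the decision function by at least $1/2$. Restoring $p_w$ therefore adds at least $\gamma$ to the accuracy. Restoring the other proficiencies cannot reduce it.
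\end{proof}

We can now prove the general lower bound.

\begin{theorem}\label{th:general}
Let $g$ be an admissible rule on $I$ that is not a constant multiple of $\ell$. There are constants $c<1$ and $k$, depending on $g$ and $I$, such that the $c$-gap problem is NP-hard. This holds for $k$-tight instances with $\tau=n-k-1$, under any choice of capacities.
\end{theorem}
\begin{proof}
\textbf{Constants.} Take $k$ and $j$ from Proposition~\ref{prop:shape}. By Proposition~\ref{prop:basic}(c), we may take $k$ so large that every set of at least $k/3$ workers has accuracy at least $1-\gamma$. Write $\Phi=\Phi_k(j)$.

In the nominal team with $j$ high workers, the numbers of workers of the two types are both at least $C$ and both have the parity of $j$. Since $a$ and $b$ are odd, the order of every tie also has the parity of $j$. Let $r_0\in\{1,2\}$ have this parity. Ties of order $r_0$ exist because $ar_0,br_0\le C$, and every positive order is at least $r_0$. Let $\Delta>0$ be the smallest of the differences $\Phi-\Phi_k(j')$ for $j'<j$ and $P(\sigma)-P(-\sigma)$ for ties $\sigma$ of order $r_0$. Then $\Phi-\Delta\ge\Phi_k(0)\ge1-\gamma$, so
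\begin{equation}\label{eq:one}
\alpha+\Phi-\Delta>1.
\end{equation}

\textbf{Construction.} Given an instance of \textsc{3-Partition}, create a $k$-tight instance with $M+1$ valuable tasks. Its workers are
\begin{itemize}
\item $kM$ \emph{regular} workers, of whom $jM$ are high and $(k-j)M$ are low;
\item $k-1$ \emph{extra} workers, all low;
\item one \emph{weak} worker, of proficiency $\alpha$.
\end{itemize}
Each overweighted worker $w$ gets a \emph{size} $x_w$. Of the regular overweighted workers, $3M$ get the sizes $x_1,\dots,x_{3M}$ and the rest get size $0$. If the low type is the overweighted one, each extra worker gets size $X+1$.

Let $\eta>0$ be a small rational constant and let $\xi=\eta/(X+1)$. We perturb the proficiencies so that, up to an error of $\xi/(4k)$ per worker,
\[
\theta_w=\begin{cases}
a+\xi x_w&\text{if $w$ is overweighted,}\\[2pt]
b+\xi\,\dfrac{X+1/2}{ar_0}&\text{if $w$ is underweighted.}
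\end{cases}
\]
For small $\eta$, these targets lie in $g(I)$. Since $g$ is admissible and $X$ is given in unary, suitable rational proficiencies can be found by scanning a grid of polynomial size. Each weight moves by at most $2\eta$. As $g^{-1}$ is continuous, we can choose $\eta<1/(2k)$, independently of the instance, so that each proficiency moves by at most $\min\{\Delta/(4k),\,p_L-\alpha'\}$.

Consider any team of $k$ workers that excludes the weak worker. Its weighted sum differs from the integer $bY+aZ$ by less than $1$, so it follows the sign of $bY+aZ$ outside the ties. By Proposition~\ref{prop:basic}(b), its accuracy is within $\Delta/4$ of the accuracy that its decision function has under the nominal proficiencies. On a tie of order $r$, its weighted sum is within $\xi/4$ of
\begin{equation}\label{eq:tie}
\xi\Big(\frac r{r_0}\Big(X+\frac12\Big)+\sum_{w\text{ overweighted}}\sigma_wx_w\Big).
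\end{equation}
These observations have three consequences.
\begin{enumerate}
\item[(i)] If the team has fewer than $j$ high workers, its accuracy is at most $\Phi-3\Delta/4$.
\item[(ii)] Suppose that it has $j$ high workers and its sizes sum to at most $X$. Then~\eqref{eq:tie} is at least $\xi/2$ for every $r\ge r_0$. All ties of positive order are decided correctly, so its accuracy is at least $\Phi-\Delta/4$.
\item[(iii)] Suppose that it has $j$ high workers and its four largest sizes sum to at least $X+1$. Take a tie of order $r_0$ in which the overweighted workers who vote $-1$ are those of largest size. They outnumber the overweighted workers who vote $+1$ by $br_0\ge5$. Set aside the four largest, and match each overweighted worker who votes $+1$ with a different remaining one who votes $-1$. This shows that $\sum_w\sigma_wx_w\le-(X+1)$, so~\eqref{eq:tie} is at most $-\xi/2$. This tie is decided incorrectly, so the accuracy is at most $\Phi-3\Delta/4$.
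\end{enumerate}

\textbf{From a solution to an assignment.} Form $M$ regular teams, each with $j$ high and $k-j$ low workers, so that the nonzero sizes in each team are one triple of the solution. Give the last valuable task to the weak worker and the extra workers.

The $k+1$ survivors meet at least two teams. If they meet four or more, the utility is at least $4\alpha>1+\alpha$. If they meet three, the largest part has at least $k/3$ members, and the utility is at least $1-\gamma+2\alpha>1+\alpha$. Suppose that they meet exactly two. Unless the smaller part is the weak worker alone, Proposition~\ref{prop:gamma} gives a utility of at least $(1-\gamma)+(\alpha+\gamma)=1+\alpha$. In the remaining case, the larger part is a complete regular team and (ii) applies. Hence
\[
\OPT\ge\alpha+\Phi-\Delta/4.
\]

\textbf{From an assignment to a solution.} Suppose that $u_{def}(s)>\alpha+\Phi-3\Delta/4$. By~\eqref{eq:one}, no block has more than $k$ workers. By Proposition~\ref{prop:block}, the valuable teams partition $W$ into sets of size $k$.

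Consider the $M$ teams that do not contain the weak worker. The attacker may leave any one of them together with the weak worker, so each has accuracy above $\Phi-3\Delta/4$. By (i), each has at least $j$ high workers. Hence each has exactly $j$, and together they contain all high workers. By (iii), the four largest sizes in each of them sum to at most $X$.

These teams contain all $3M$ workers of sizes $x_1,\dots,x_{3M}$. This is immediate if the high type is overweighted. Otherwise, the $k-1$ extra workers have size $X+1$, so they must fill the weak worker's team. Any four of the $x_i$ sum to more than $X$. Each of the $M$ teams therefore holds exactly three of them, with sum at most $X$. These triples form a solution.

The two bounds on the utility are distinct positive constants, which proves the theorem.
\end{proof}

\section{Log-odds weights}
It remains to consider $g=\ell$. Now $\sum_w\theta_w\sigma_w=\ln(P(\sigma)/P(-\sigma))$, where $P$ is the distribution of the votes. Hence, for nonempty $S$,
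\begin{equation}\label{eq:bayes}
A(S)=\frac12\sum_\sigma\max\{P(\sigma),P(-\sigma)\},
\end{equation}
which is the largest accuracy of any decision function on $S$~\cite{NP82,SG84}. In particular, adding a worker to $S$ never lowers $A(S)$. The jumps in accuracy used above also disappear, so proficiencies can be rounded. Fix a rational $\eps\in(0,1/8)$.

\begin{prop}\label{prop:round}
Suppose that $g=\ell$. The proficiencies can be rounded to a fixed set of $D$ rational values, depending only on $I$ and $\eps$, so that the old and new utilities of every assignment are each at least $1-2\eps$ times the other.
\end{prop}
\begin{proof}
By Proposition~\ref{prop:basic}(c), there is a $k_2$ such that unweighted majority among more than $k_2$ workers has accuracy at least $1-\eps$. Round each $p_w-\alpha$ down to a multiple of $\eps/k_2$, and update the weights.

Both before and after rounding, $A(S)$ is a maximum over all decision functions. If $|S|>k_2$, both values therefore lie in $[1-\eps,1]$. Otherwise, they differ by at most $\eps$, by Proposition~\ref{prop:basic}(b). For nonempty $S$ both are at least $1/2$, so each is at least $1-2\eps$ times the other. Summing over tasks and minimizing over attacks preserves these inequalities.
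\end{proof}

Suppose now that all capacities are $1$ and that there are $D$ types of workers. A team is described by the number of its members of each type. Its accuracy can be computed exactly in polynomial time, by grouping the terms of~\eqref{eq:bayes} according to the number of correct votes of each type. We place unassigned workers on a dummy task of utility $0$, which does not count toward the budget.

For $0\le r\le|W_t|$, define the attacker's \emph{cost} of leaving $r$ survivors on task $t$ as
\[
h_t(r)=u_t\min\{A(S):S\subseteq W_t,\ |S|=r\}.
\]
This function is nondecreasing, and the teams are disjoint, so
\begin{equation}\label{eq:knap}
u_{def}(s)=\min\Big\{\sum_th_t(r_t):\sum_tr_t\ge n-\tau\Big\}.
\end{equation}
A dynamic program over the number of survivors evaluates~\eqref{eq:knap} in polynomial time.

We may assume that $\OPT>0$. Then $\OPT$ lies between half the smallest positive utility and $\sum_tu_t$, so there are polynomially many candidates for the power of two $V$ with $V\le\OPT<2V$. Call a task \emph{large} if $u_t>\eps V$, and \emph{small} otherwise.

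Round the costs of large tasks down to multiples of $\eps^2V$, and those of small tasks down to multiples of $\eps V/n$. Denote the rounded costs by $\bar h_t$ and the resulting value of~\eqref{eq:knap} by $\bar u(s)$. Every nonzero cost of a large task exceeds $\eps V/2$, and at most $n$ tasks have survivors. Therefore
\begin{equation}\label{eq:bar}
u_{def}(s)\ge\bar u(s)\ge(1-2\eps)u_{def}(s)-\eps V.
\end{equation}

We summarize the small tasks by means of Lagrange multipliers. Let $n_0$ be the number of workers on small tasks. For an integer $0\le d\le n_0$, let $H(d)$ be the least rounded cost of leaving at least $d$ survivors on these tasks. Define
\[
G(\mu)=\sum_{t\text{ small}}\min_r\big(\bar h_t(r)-\mu r\big),
\]
and let $\Lambda$ be the set of numbers $(\eps V/n)(x/y)$ with integers $0\le x\le n$ and $1\le y\le n$.

\begin{prop}\label{prop:dual}
Fix an assignment and an integer $0\le d\le n_0$. Then $\mu d+G(\mu)\le H(d)$ for every $\mu\ge0$, and $\mu d+G(\mu)\ge H(d)-\eps V$ for some $\mu\in\Lambda$.
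\end{prop}
\begin{proof}
If $\sum_tr_t\ge d$, then $\sum_t\bar h_t(r_t)\ge G(\mu)+\mu\sum_tr_t\ge G(\mu)+\mu d$. This proves the first claim.

For the second, take $\mu=0$ if $d=0$. Otherwise, consider the linear pieces of the lower convex envelopes of the functions $\bar h_t$ of the small tasks. Each piece has its slope in $\Lambda$ and rises by at most $\eps V$. Take whole pieces in order of increasing slope until their total length reaches $d$. Let $\mu$ be the slope of the last piece, and let $r_t$ be the length taken from task $t$. Then $r_t$ minimizes $\bar h_t(r)-\mu r$, and $\sum_tr_t-d$ is less than the length of the last piece. Hence
\[
H(d)\le\sum_t\bar h_t(r_t)=G(\mu)+\mu\sum_tr_t\le G(\mu)+\mu d+\eps V.\qedhere
\]
\end{proof}

Let $J=\lceil2/\eps^2\rceil$ and fix $\mu_0,\dots,\mu_J\in\Lambda$. The \emph{signature} of an assignment to some of the tasks consists of
\begin{itemize}
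\item the number of workers of each type that it uses, and the number $n_0$;
\item for $0\le i\le J$, the largest number $F_i$ of survivors that can be left on its large tasks at rounded cost at most $i\eps^2V$;
\item for $0\le i\le J$, the value $G(\mu_i)$.
\end{itemize}
When a task is added, the new signature is determined by the old signature and the composition of the new team. The counts and the values $G(\mu_i)$ are additive. A large task $t$ replaces $F_i$ by the maximum of $r+F_{i-\bar h_t(r)/(\eps^2V)}$ over all $r$ for which the index is nonnegative. Algorithm~\ref{alg:ptas} therefore finds an assignment for every attainable signature.

\begin{algorithm}[hbt]
\caption{Assignment with log-odds weights and unit capacities}\label{alg:ptas}
\begin{flushleft}
\textbf{input:} An instance rounded as in Proposition~\ref{prop:round}, and $\eps$\\
\textbf{return:} An assignment
\end{flushleft}
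\begin{algorithmic}[1]
\For{each candidate $V$ and each $(\mu_0,\dots,\mu_J)\in\Lambda^{J+1}$}
\State $\mathcal S\leftarrow\{\text{the empty assignment}\}$
\For{$t\in T$}
\State Extend each $s\in\mathcal S$ by every composition of $W_t$ that the remaining workers and budget allow
\State Let $\mathcal S$ contain one of these extensions for each signature
\EndFor
\State Complete each $s\in\mathcal S$ with the dummy task and evaluate it by~\eqref{eq:knap}
\EndFor
\State \Return the best assignment evaluated
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:ptas}
With log-odds weights, proficiencies in $I$ and unit capacities, adversarial task assignment has a PTAS. The utilities, the budget and $\tau$ are arbitrary.
\end{theorem}
\begin{proof}
In units of $\eps V/n$, each $G(\mu_i)$ lies in $[-n^2,0]$ and is a multiple of $1/y$ for a fixed $y\le n$. All other entries of a signature are integers between $0$ and $n$. There are thus $n^{O(D+J)}$ signatures, team compositions and choices of multipliers, and the running time is polynomial for fixed $\eps$.

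Let $s^*$ be optimal for the rounded instance, and consider the $V$ with $V\le u_{def}(s^*)<2V$. Let $F_i$, $n_0$, $H$ and $G$ refer to $s^*$, and put $d_i=\max\{0,\,n-\tau-F_i\}$. If $d_i\le n_0$, let $\mu_i$ be the multiplier that Proposition~\ref{prop:dual} gives for $s^*$ and $d_i$. Otherwise, let $\mu_i=0$. For these choices, the algorithm evaluates an assignment $s$ with the same signature as $s^*$.

Consider any attack on $s$, and let $i\eps^2V$ be its rounded cost on the large tasks. If $i>J$, this cost exceeds $2V>\bar u(s^*)$. Otherwise, at most $F_i$ survivors are on large tasks. Then at least $d_i$ are on small tasks, and in particular $d_i\le n_0$. Apply the first part of Proposition~\ref{prop:dual} to $s$ and the second to $s^*$. The rounded cost of the attack is at least
\[
i\eps^2V+\mu_id_i+G(\mu_i)\ \ge\ i\eps^2V+H(d_i)-\eps V\ \ge\ \bar u(s^*)-\eps V.
\]
The last step holds because, against $s^*$, the attacker can leave at least $F_i+d_i\ge n-\tau$ survivors at rounded cost at most $i\eps^2V+H(d_i)$.

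Thus $\bar u(s)\ge\bar u(s^*)-\eps V$, and~\eqref{eq:bar} gives $u_{def}(s)\ge(1-4\eps)u_{def}(s^*)$. By Proposition~\ref{prop:round}, the output achieves a fraction $(1-2\eps)^2(1-4\eps)\ge1-8\eps$ of the optimum of the original instance.
\end{proof}

With larger capacities, teams may overlap, and we do not obtain a PTAS. We can still show that Theorem~\ref{th:general} has no counterpart for log-odds weights.

\begin{prop}\label{prop:sparse}
Suppose that $g=\ell$, that all utilities are $0$ or $1$, and that all workers have the same capacity. If the $c$-gap problem is NP-hard under many-one reductions for some $c<1$, then $\mathrm P=\mathrm{NP}$.
\end{prop}
\begin{proof}
Choose $\eps$ with $c\le(1-2\eps)(1-4\eps)$. Since $\OPT\in\{0\}\cup[1/2,m]$, we may assume that the threshold $V$ lies in $[1/2,m]$. Round the instance by Proposition~\ref{prop:round}. Round $(1-2\eps)V$ down to a multiple $V'$ of $\eps$, so that $V'\ge(1-4\eps)V$. The rounded optimum is at least $V'$ if $\OPT\ge V$, and is less than $V'$ if $\OPT<cV$.

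We may cap the capacity at $m$. The rounded instance and $V'$ are then described by a constant number of integers of magnitude $O(n+m)$. Write them in unary. The descriptions for which the rounded optimum is at least $V'$ form a sparse language, that is, one with polynomially many strings of each length. We have reduced the gap problem to this language. By Mahaney's theorem~\cite{Mah82}, if a sparse language is NP-hard under polynomial-time many-one reductions, then $\mathrm P=\mathrm{NP}$.
\end{proof}

Combining Theorems~\ref{th:general} and~\ref{th:ptas} with Proposition~\ref{prop:sparse} gives the dichotomy.

\begin{theorem}\label{th:dich}
Assume that $\mathrm P\ne\mathrm{NP}$, and let $g$ be an admissible rule on $I$. The following are equivalent.
\begin{enumerate}
\item The rule $g$ is a constant multiple of the log-odds.
\item With unit capacities, adversarial task assignment has a PTAS.
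\item With utilities in $\{0,1\}$ and no capacity constraints, there is no $c<1$ for which the $c$-gap problem is NP-hard under many-one reductions.
\end{enumerate}
\end{theorem}

\section{Conclusion}
We studied how well a defender can assign tasks to voting teams when workers may be attacked. With the proficiency weights of~\cite{HV18}, no polynomial-time algorithm guarantees a fixed fraction of the optimum above $53/54$ unless $\mathrm P=\mathrm{NP}$. A constant gap persists for every admissible rule other than the multiples of the log-odds, although our proof gives only a very small gap in general. With log-odds weights, unit capacities and proficiencies in a fixed interval inside $(1/2,1)$, the optimum can be approached arbitrarily closely in polynomial time. This gives a computational reason, in addition to the classical statistical one, to prefer these weights.

Our lower bounds need an attacker who leaves only a constant number of survivors, and they do not settle the case of a few attacks. We also leave open the best ratio for proficiency weights, and whether log-odds weights admit a PTAS when teams may overlap.

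\end{document}
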